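# Agnostic Boosting in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ben-David, Long and Mansour used boosting to obtain agnostic learners whose running time is a polynomial in $1/\epsilon$ of degree independent of the dimension. The price was an error larger than $\mathrm{opt}+\epsilon$. We determine the degree needed when this price is not paid. For half-spaces in $\mathbf R^d$ under the uniform or the Gaussian distribution, the optimal running time is $(1/\epsilon)^{\Theta(d/\log d)}$. The same holds for two-layer ReLU networks with bounded weights under arbitrary distributions on the cube.

The upper bound is unconditional and is attained by boosting. It extends to half-spaces under arbitrary distributions, provided that the margin is at least $\mathrm{poly}(\epsilon)$ or the coordinates have $O(\log(1/\epsilon))$ bits. The lower bound allows any form of hypothesis. It assumes that decoding a worst-case $n$-dimensional lattice takes quantum time $2^{\Omega(n)}$. In particular, under this assumption no learner reaches $\mathrm{opt}+\epsilon$ in time $f(d)\,\mathrm{poly}(1/\epsilon)$, whatever the function $f$.

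## 1 Introduction

An agnostic learner must predict nearly as well as the best member of a class $F$, with no assumption on the labels. The generic method draws a sample and searches $F$ for the best fit. For a class of dimension $d$ this takes time $(1/\epsilon)^{O(d)}$. The dimension sits in the exponent of the accuracy, so accurate learning is expensive even when $d$ is moderate.

Removing $d$ from the exponent was the motivating application of agnostic boosting. Ben-David, Long and Mansour [6] observed that a learner with constant excess error $\beta$ needs time depending only on $d$. They boosted it to error $c_1(\beta)\,\mathbf{er}_P(F)^{c_2(\beta)}+\epsilon$ in time $f(d)\,\mathrm{poly}(1/\epsilon)$. Gavinsky [15] improved the error to $O(\mathbf{er}_P(F))+\epsilon$, and Feldman [13] to $\mathbf{er}_P(F)/(1-2\beta)+\epsilon$. Every constant factor above one is therefore available with a fixed exponent.

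This leaves the factor one. Searching *within* the class of half-spaces is hard when $d$ is the parameter [16]. However, as [6] stressed, such results do not bind a booster, whose output lies outside the class. Lower bounds for arbitrary hypotheses are now known [10, 11, 25], but they let $d$ grow and are consistent with time $f(d)\,\mathrm{poly}(1/\epsilon)$. In the other direction, the algorithm of Matheny and Phillips [23] has exponent about $d$, and polynomial regression [19] also has an exponent linear in $d$ when $d$ is fixed. We know of no earlier bound placing the exponent strictly between constant and linear.

We show that it lies strictly between them. For fixed $d$ and $\epsilon\to0$, the time needed to learn half-spaces to error $\mathbf{er}_P(F)+\epsilon$ under the uniform distribution on $[0,1]^d$ is

$$(1/\epsilon)^{\Theta(d/\log d)}.$$

The constants in the exponent are absolute, and the lower bound assumes the exponential hardness of a worst-case lattice problem. The same exponent governs any function of a fixed number of half-spaces. It also governs two-layer networks with bounded weights, although their sample complexity has an exponent independent of $d$ (see [3]). In contrast, statistical query learners need exponent $\Omega(d)$. So do distribution-free learners that output a half-space, under the exponential time hypothesis. Leaving the class thus saves a factor of order $\log d$ in the exponent, and no more.

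The algorithm is assembled from known ideas. A half-space that correlates with the labels yields a single frequency that does. The elimination procedure of Blum, Kalai and Wasserman [8] turns this correlation into a very weak predictor, which we boost. Kalai, Mansour and Verbin [20] introduced this plan for parities. The closest algorithmic work is that of Esfandiari and Hajiaghayi [12], who also pass from half-spaces to single frequencies. They learn compositions of half-spaces on $\{0,1\}^n$ in time $2^{O(n/\log\log n)}$ at fixed accuracy. Our regime is the opposite one.

The main step is to show that this unusual exponent is optimal. Periodic labels were used for lattice-based hardness of half-spaces in [11, 25], and learning with errors can be moved to a fixed dimension [9]. That route gives modulus $2^{\Omega(n\log n/d)}$ for an $n$-dimensional lattice. Even a learner with a constant exponent would then be slower than the known $2^{O(n)}$ lattice algorithms.

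We instead run Regev's quantum iteration [24] along a tower of random sublattices. Each has index only $2^{O(n\log d)}$ in the preceding one, and the quotient has $d$ generators. Each step gains a constant factor $\sqrt d$, and the labels keep a correlation $2^{-O(n/d)}$ with the hidden frequency. These two quantities produce the ratio $d/\log d$. Random sublattices appear in [21], towers of lattices in [5], prescribed quotient groups in [14], and exponential-time versions of Regev's reduction in [1].

One case remains open. For arbitrary distributions with neither a margin nor bounded precision, our lower bound for half-spaces applies, but our algorithm does not.

## 2 Preliminaries

Let $P$ be a distribution over $X\times\{-1,1\}$. The *error* of $h:X\to\{-1,1\}$ is $\mathbf{er}_P(h)=\Pr_P[h(x)\ne y]$, and $\mathbf{er}_P(F)=\inf_{h\in F}\mathbf{er}_P(h)$. The *correlation* of a function $g$ is $\mathbf E[y\,g(x)]$. The domain is either the cube $[0,1]^d$ or the grid $X_N=\{0,\dots,N\}^d$, with $d,N\ge2$.

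A *half-space* takes the value $1$ exactly when $\langle w,x\rangle\ge\theta$. We write $H_d$ for the class of half-spaces, constants included. We write $\mathbf{er}_P(H_{\gamma,d})$ for the least error of a half-space when points at distance less than $\gamma$ from its boundary count as mistakes.

A *unit* is a function $\max(0,\langle w,x\rangle-\theta)$ on the cube with $\|w\|_1+|\theta|\le1$. A *network* is a sum $\sum_i c_iu_i$ of any number of units with $\sum_i|c_i|\le1$. For networks, hypotheses take values in $[-1,1]$ and the error is the squared loss $\mathbf E(y-f(x))^2$.

**Definition 1.** *Fix $d$. A learner has* exponent $\eta$ *if, for every $\epsilon$, it runs in time $O(\epsilon^{-\eta})$ and with probability at least $2/3$ returns a hypothesis whose error exceeds the best in the class by at most $\epsilon$. The hypothesis must be computable within the same time bound. The hidden constant may depend on $d$ arbitrarily.*

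Learners read real coordinates bit by bit. For a full-rank lattice $\Gamma\subset\mathbf R^n$, let $\lambda_1(\Gamma)$ be the length of a shortest nonzero vector, and let $\Gamma^*$ be the dual lattice.

**Definition 2.** *The* $\alpha$-decoding problem *is the following.*

- Input: *a basis of $\Gamma$ and a point $t$ within distance $\alpha\lambda_1(\Gamma)$ of $\Gamma$, described by $\mathrm{poly}(n)$ bits.*
- Output: *the point of $\Gamma$ nearest to $t$.*

**Assumption L.** *There is $c>0$ such that for no fixed $\alpha>0$ can a quantum algorithm solve $\alpha$-decoding in time $O(2^{cn})$.*

By the reduction in [22], Assumption L holds if approximating $\lambda_1$ within a factor $n$ takes quantum time $2^{\Omega(n)}$.

**Notation:** Logarithms are binary, and $\mathbf 1_j$ is the $j$th standard basis vector. Constants hidden in exponents are absolute.

## 3 Existence of Fast Agnostic Weak Learners

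A *frequency* is a function $\chi(x)=e^{2\pi i\langle\xi,x\rangle}$ with $\xi\in\mathbf R^d$. The weak learner never finds a frequency. It subtracts examples from the test point, cancelling one block of coordinates at a time, and predicts the product of their labels. The following theorem adapts [8, 20] to the integers.

**Theorem 1.** *Let $1\le J\le d$ and $0<\rho\le1$, and put*

$$B=(2^JN+1)^{\lceil d/J\rceil},\qquad \kappa=(\rho/4)^{2^J}.$$

*There is an algorithm that takes examples from any distribution $R$ over $X_N\times\{-1,0,1\}$, runs in time $\mathrm{poly}(B,1/\kappa,\log(1/\delta))$, and returns $g:X_N\to\{-1,0,1\}$. If $|\mathbf E_R[z\chi(x)]|\ge\rho$ for some frequency $\chi$, then $\mathbf E_R[z\,g(x)]\ge\kappa$ with probability at least $1-\delta$.*

*Proof.* Split the coordinates into $J$ blocks of size at most $\lceil d/J\rceil$. Let $\pi_0(x),\dots,\pi_{J-1}(x)$ be the blocks of $x$. We first describe an ideal trial and then simulate it.

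*The distributions.* Let $R_0=R$. Given $R_j$, draw $m_0=\lceil2JB/\kappa\rceil$ examples from it, and let $V_j$ be the set of values of $\pi_j$ that occur. Define $R_{j+1}$ as follows.

- Draw $(x,z)$ from $R_j$. If $\pi_j(x)\notin V_j$, output $(0,0)$.
- Otherwise draw $(x',z')$ from $R_j$ conditioned on $\pi_j(x')=\pi_j(x)$, and output $(x-x',zz')$.

Under $R_j$ the first $j$ blocks vanish, and each coordinate takes at most $2^jN+1$ values. So $\pi_j$ takes at most $B$ values. Let $p_b$ be the probability of the value $b$.

Put $\tau=1/(4JBm_0)$. Call $V_j$ *good* if the values outside it have total probability at most $2\kappa$, and every value in it has probability at least $\tau$. The expected missing probability is $\sum_bp_b(1-p_b)^{m_0}\le B/m_0$. By Markov's inequality the first condition fails with probability at most $1/(4J)$. The second fails with probability at most $m_0B\tau=1/(4J)$. Hence all the $V_j$ are good with probability at least $1/2$. Fix such a choice.

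Let $\rho_j=4(\rho/4)^{2^j}$, so that $\rho_0=\rho$ and $\rho_j\ge\rho_J=4\kappa$. Suppose that $|\mathbf E_{R_j}[z\chi]|\ge\rho_j$. Since $\chi(x-x')=\chi(x)\overline{\chi(x')}$, the Cauchy–Schwarz inequality gives

$$\mathbf E_{R_{j+1}}[z\chi]=\sum_{b\in V_j}p_b\,\bigl|\mathbf E_{R_j}[z\chi\mid\pi_j=b]\bigr|^2\ge(\rho_j-2\kappa)^2\ge(\rho_j/2)^2=\rho_{j+1}.$$

Under $R_J$ we have $x=0$. Therefore $\mathbf E_{R_J}[z]\ge4\kappa$.

*The hypothesis.* For each $j<J$ and $b\in V_j$, store an independent example $T_j(b)$ from $R_j$ conditioned on $\pi_j=b$. To compute $g(x)$, start from $(u,\sigma)=(x,1)$ and do the following for $j=0,\dots,J-1$.

- If $\pi_j(u)\notin V_j$, replace $(u,\sigma)$ by $(0,0)$.
- Otherwise let $(x',z')=T_j(\pi_j(u))$, and replace $(u,\sigma)$ by $(u-x',\sigma z')$.

Set $g(x)=\sigma$. Suppose that $(x,z)\sim R$ and that the tables are random. By induction, $(u,z\sigma)$ has distribution $R_j$ after $j$ steps. Thus $\mathbf E_R[z\,g(x)]$ has mean at least $4\kappa$ over the tables. It never exceeds $1$, so it is at least $2\kappa$ with probability at least $2\kappa$. Altogether, with probability at least $\kappa$, an ideal trial has good sets $V_j$ and correlation at least $2\kappa$.

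*The simulation.* Suppose that $V_j$ is good and that we hold $5m$ independent examples from $R_j$. Use the first $m$ as first draws and the other $4m$ as partners. For each $b\in V_j$, pair the $i$th first draw of value $b$ with the $i$th partner of value $b$.

With an unlimited supply of partners this would give exactly $m$ independent examples from $R_{j+1}$. By Chernoff bounds, except with probability $2Be^{-m\tau/3}$, each $b\in V_j$ has at most $2mp_b$ first draws and at least $2mp_b$ partners. Hence $m$ examples from $R_j$ cost $5^jm$ examples from $R$, with statistical error at most $2JBe^{-m\tau/3}$.

Take $m\ge m_0$. Use one such batch for each $V_j$ and another for each table $T_j$. A table is left incomplete with probability at most $Be^{-m\tau}$. As long as the $V_j$ are good, the simulation agrees with the ideal trial except with probability $5J^2Be^{-m\tau/3}$. This is at most $\kappa/2$ for some $m=\mathrm{poly}(B,1/\kappa)$. Also $5^J\le\mathrm{poly}(1/\kappa)$.

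Finally, run $O(\kappa^{-1}\log(2/\delta))$ trials. Estimate each correlation within $\kappa/2$ on fresh examples, and return the best hypothesis. $\square$

## 4 Agnostic Boosting

Say that $f:X_N\to[-1,1]$ has *weight* at most $A$ if on $X_N$ it equals a finite sum $\sum_ic_i\chi_i$ of frequencies with $\sum_i|c_i|\le A$. The weak learner has a tiny advantage, but it responds to small correlations. For this reason boosting it loses no multiplicative factor. We use the potential of Kalai and Kanade [18].

**Theorem 2.** *Let $A\ge1$, and let $J,B$ be as in Theorem 1. For any $P$ over $X_N\times\{-1,1\}$, each of the following can be found with probability $1-\delta$ in time $\mathrm{poly}\bigl(B,(32A/\epsilon)^{2^J},\log(1/\delta)\bigr)$.*

- *A classifier $h$ with $\mathbf{er}_P(h)\le\mathbf E[1-yf(x)]/2+\epsilon$ for every $f$ of weight at most $A$.*
- *A function whose squared loss is at most $\mathbf E(y-f(x))^2+\epsilon$ for every such $f$.*

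*Proof.* Let $\rho=\epsilon/(8A)$, and let $\kappa$ be as in Theorem 1. We maintain a function $S$, initially zero. There will be $O(\kappa^{-2})$ rounds, so we can make all calls and estimates succeed together with probability $1-\delta$.

For the first claim, let $h=\mathrm{sign}(S)$ and $r(x,y)=y\min(1,e^{-yS(x)})$. In each round the algorithm

- calls the weak learner with random labels $z$ of conditional mean $r(x,y)$, and receives $g$;
- estimates $\mathbf E[r\,g']$ within $\kappa/4$, for $g'=g$ and for $g'=-h$;
- adds $(\kappa/2)g'$ to $S$ for some $g'$ whose estimate is at least $3\kappa/4$, and returns $h$ if there is none.

Let $\phi(t)=1-t$ for $t\le0$ and $\phi(t)=e^{-t}$ for $t>0$. The derivative $\phi'$ is $1$-Lipschitz, and $r=-y\phi'(yS)$. So each update lowers $\mathbf E\,\phi(yS)$ by at least $\kappa^2/4-\kappa^2/8$. This potential starts at $1$ and stays positive. Hence there are at most $8/\kappa^2$ updates.

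Pointwise we have $r(f-h)\ge y(f-h)$. Indeed, $r=y$ when $yS\le0$, while $y(f-h)\le0$ when $yS>0$. If $h$ violates the claim, then $\mathbf E[y(f-h)]>2\epsilon$. So either $\mathbf E[-rh]>\epsilon$ or $\mathbf E[rf]>\epsilon$. In the second case some frequency has $|\mathbf E[r\chi]|\ge\rho$, and so $\mathbf E[rg]\ge\kappa$. In neither case does the algorithm stop.

For the squared loss, use $r=(y-S)/2$ and the candidates $g$ and $-S$. An update adds $\kappa g'$ to $S$ and clips the result to $[-1,1]$. It lowers the loss, which starts at $1$, by at least $2\kappa^2-\kappa^2$. We have $(y-S)^2-(y-f)^2\le4r(f-S)$. So an excess loss above $\epsilon$ forces $\mathbf E[rf]>\epsilon/8$ or $\mathbf E[-rS]>\epsilon/8$, and again the algorithm does not stop. $\square$

## 5 Learning with half-spaces

**Lemma 1.** *Every half-space on $X_N$ has weight $O(d\log(dN))$.*

*Proof.* The system $h(x)(\langle w,x\rangle-\theta)\ge1$, for $x\in X_N$, is feasible and has a vertex. Apply Cramer's rule at a vertex and clear denominators. This gives integers $w_i,\theta$ of size $(dN)^{O(d)}$.

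Choose an odd $q=(dN)^{O(d)}$ larger than $2|\langle w,x\rangle-\theta|$ for all $x\in X_N$. Then $h(x)=\psi(\langle w,x\rangle-\theta)$, where $\psi:\mathbf Z_q\to\{-1,1\}$ is the sign of the residue in $(-q/2,q/2)$. The function $\psi$ has two jumps, each of size $2$. Hence its Fourier coefficients satisfy $|\hat\psi(k)|\,|1-e^{2\pi ik/q}|\le4/q$. This gives $|\hat\psi(k)|\le1/|k|$ for $0<|k|<q/2$. The coefficients therefore have total size $O(\log q)$. $\square$

**Theorem 3.** *For every distribution $P$ over $X_N\times\{-1,1\}$, a hypothesis with $\mathbf{er}_P(h)\le\mathbf{er}_P(H_d)+\epsilon$ can be found with probability $2/3$ in time*

$$2^{O(d)}\,N^{O(d/\log d)}\,(1/\epsilon)^{O(\sqrt d)}.$$

*Proof.* Apply Theorem 2 and Lemma 1 with $J=\lceil\frac12\log d\rceil$. Then $2^J\le2\sqrt d$ and $B=2^{O(d)}N^{O(d/\log d)}$. The remaining factor $(dN)^{O(\sqrt d)}$ is absorbed. $\square$

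On the cube we round $x$ to $\lfloor Nx\rfloor/N$. With $N=\lceil2\sqrt d/\gamma\rceil$, no point of margin $\gamma$ changes sides. This gives the following.

**Corollary 1.** *For every $\gamma\le1$ and every $P$ over $[0,1]^d\times\{-1,1\}$, error $\mathbf{er}_P(H_{\gamma,d})+\epsilon$ can be reached in time $2^{O(d)}(1/\gamma)^{O(d/\log d)}(1/\epsilon)^{O(\sqrt d)}$.*

**Corollary 2.** *The following have learners of exponent $O(d/\log d)$.*

- *Half-spaces, and Boolean functions of any fixed number of half-spaces, when $x$ has bounded density on the cube or is a standard Gaussian.*
- *Networks, under every distribution on the cube.*

*Proof.* Let $A\ge1$ be the bound of Lemma 1. Weight is submultiplicative, so the multilinear expansion of a function of $k$ half-spaces has weight at most $(2A)^k$. This multiplies the time by a power of $\log N$.

If the density is at most $L$, the points within $\gamma$ of one of the $k$ boundaries have probability at most $2kL\sqrt d\,\gamma$. So $N=O(kLd/\epsilon)$ suffices. For the Gaussian, restrict to a cube of side $O(\sqrt{\log(d/\epsilon)})$ and rescale. Then $L$ is a power of $\log(1/\epsilon)$.

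A unit satisfies $u(x)=\int_0^1\mathbf 1[u(x)\ge t]\,dt$, which is an average of indicators of half-spaces. So every network has weight at most $A$ on the grid. Rounding changes its value by at most $1/N$ and its loss by at most $4/N$. Apply Theorem 2 with $N=\lceil8/\epsilon\rceil$ and accuracy $\epsilon/2$. $\square$

## 6 Non-existence of Faster Agnostic Learners

We now prove the main theorem.

**Theorem 4.** *There are absolute constants $c_1,C>0$ with the following property. Fix $d$. Suppose that half-spaces, or networks, have a learner of exponent $\eta$ when $x$ is uniform on $[0,1]^d$, where $1\le\eta\le c_1d/\log d$. Then $\frac1{12\sqrt d}$-decoding in dimension $n$ can be solved in quantum time*

$$O\bigl(2^{C\eta n(\log d)/d}\bigr).$$

The idea is as follows. A learner can detect a faint frequency on $\mathbf Z_Q^d$. Let $\Gamma'$ be a sublattice of $\Gamma$ with quotient $\mathbf Z_Q^d$. Given Gaussian samples from the dual of $\Gamma'$, the detector tells us which coset of $\Gamma'$ is near the target. A decoder for $\Gamma'$ then finishes the job. Regev's quantum procedure produces the required samples from that same decoder. We start from a sublattice so sparse that decoding is easy, and work back to $\Gamma$.

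We begin with the detector.

**Lemma 2.** *Let $x$ be uniform on the cube, and let $s\in\mathbf Z^d$ have $\|s\|_\infty\le Q$. Suppose that $\mathbf E[y\cos2\pi\langle s,x\rangle]\ge\beta$. Then some half-space has correlation at least $\beta/(8dQ)$, and some network has correlation at least $\beta/(160d^2Q^2)$.*

*Proof.* We may assume $s\ne0$. Let $L=\|s\|_1\le dQ$. The form $\langle s,x\rangle$ ranges over an interval $I$ of length $L$ with integer endpoints. Hence

$$\cos2\pi\langle s,x\rangle=1-\int_I2\pi\sin(2\pi\theta)\,\mathbf 1[\langle s,x\rangle\ge\theta]\,d\theta.$$

This is a signed mixture of half-spaces of total mass at most $1+2\pi L\le8dQ$.

Next put $t=\langle s,x\rangle/L$ and $g(t)=\cos2\pi Lt$. Taylor's formula at $-1$ gives $g(t)=1+\int_{-1}^1g''(\theta)\max(0,t-\theta)\,d\theta$. The constant $1$ is a unit, and $\max(0,t-\theta)$ is twice a unit. So $g$ is a signed mixture of units of total mass at most $1+16\pi^2L^2\le160d^2Q^2$. Both claims follow by averaging. $\square$

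**Lemma 3.** *Given the learner of Theorem 4, for every integer $Q\ge2$ and every $\beta\in(0,1)$ there is a test that takes examples $(a,y)\in\mathbf Z_Q^d\times\{-1,1\}$, runs in time $O\bigl((Q/\beta)^{O(\eta)}\bigr)$, and behaves as follows.*

- *It accepts with probability at least $0.6$ if $a$ is uniform and $\mathbf E[y\cos(2\pi\langle s,a\rangle/Q)]\ge\beta$ for some $s$.*
- *It accepts with probability at most $0.1$ if $y$ is a uniform sign independent of $a$.*

*Proof.* Let $x=(a+u)/Q\bmod1$, where $u$ is uniform on $[-\frac12,\frac12]^d$. In the first case $x$ is uniform on the cube. Represent $s$ so that $|s_i|\le Q/2$. Averaging over $u$ multiplies the correlation by

$$\prod_i\frac{\sin(\pi s_i/Q)}{\pi s_i/Q}\ge(2/\pi)^d.$$

By Lemma 2, some member $f$ of the class has correlation at least $\zeta=(2/\pi)^d\beta/(160d^2Q^2)$.

Run the learner with $\epsilon=\zeta^2/4$, cutting off it and its hypothesis at the time bound. Suppose that it succeeds. For half-spaces, its hypothesis has correlation at least $\zeta-2\epsilon$. For networks, $\zeta f$ has loss at most $1-\zeta^2$, so the hypothesis has loss at most $1-3\zeta^2/4$. In both cases the hypothesis has correlation at least $\zeta^2/4$.

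Accept if its empirical correlation on $O(\zeta^{-4})$ fresh examples exceeds $\zeta^2/8$. When $y$ is a uniform sign independent of $a$, every hypothesis has true correlation zero. $\square$

We need four facts about lattices. For a countable set $S\subset\mathbf R^n$, let $G_r(S)=\sum_{u\in S}e^{-\pi r^2\|u\|^2}$. Let $D_{\Lambda,r}$ be the distribution on $\Lambda$ with probabilities proportional to $e^{-\pi\|v\|^2/r^2}$.

- **(F1)** If $v\sim D_{\Lambda^*,r}$, then $\mathbf E\,e^{2\pi i\langle v,u\rangle}=G_r(\Lambda+u)/G_r(\Lambda)\ge e^{-\pi r^2\|u\|^2}$ for every $u$. The identity is Poisson summation. The inequality follows by pairing each lattice point with its negative.
- **(F2)** [4, Lemma 1.5] The points of $\Lambda+u$ of norm greater than $\sqrt n/r$ contribute at most $2\cdot4^{-n}G_r(\Lambda)$ to $G_r(\Lambda+u)$.
- **(F3)** [24, Lemma 3.14 and its proof] Let $D<\lambda_1(\Lambda)/2$. Suppose an oracle returns the nearest point of $\Lambda$ for every query within distance $D$ of $\Lambda$. Then a polynomial-time quantum algorithm with this oracle samples $D_{\Lambda^*,\sqrt{n/2}/D}$ within statistical distance $2^{-c_0n}$, where $c_0>0$ is absolute.
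- **(F4)** [2] In polynomial time one can find a point of $\Lambda$ whose distance from a given target is within a factor $2^{n/2}$ of the minimum. The underlying basis reduction also approximates $\lambda_1(\Lambda)$ within $2^{n/2}$.

From now on $n$ is large compared with $d$. By taking $c_1$ small we may assume that $d\ge4$. Put

$$K=\lceil\sqrt d\,\rceil,\qquad \beta=\tfrac14e^{-\pi n/(2d)},$$

and let $Q$ be the least prime with $Q^d\ge(10K)^n$. Then

$$\log(Q/\beta)=O\bigl(n(\log d)/d\bigr).\tag{1}$$

**Lemma 4.** *Let $\lambda_1(\Gamma)\ge3KD$. Let $\sigma:\Gamma\to\mathbf Z_Q^d$ be a surjective homomorphism with kernel $\Gamma'$, and let $r=\sqrt{n/2}/(KD)$. There is a classical algorithm that uses independent samples from $D_{\Gamma'^*,r}$ and has the following property. For every $t=p+\Delta$ with $p\in\Gamma$ and $\|\Delta\|\le D$, it computes $\sigma(p)$ from $t$ with probability at least $1-2^{-m}$. Its running time is $2^{O(\eta n(\log d)/d)}\,\mathrm{poly}(n,m)$.*

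*Proof.* Let $s=\sigma(p)$. For $u\in\mathbf Z_Q^d$, let $p_u$ be a point of $\Gamma$ with $\sigma(p_u)=u$, found by linear algebra modulo $Q$.

If $v\in\Gamma'^*$, then the map $w\mapsto\langle v,w\rangle\bmod1$ vanishes on $\Gamma'$. So there is $a(v)\in\mathbf Z_Q^d$ with

$$\langle v,w\rangle\equiv\langle a(v),\sigma(w)\rangle/Q\pmod1\qquad\text{for all }w\in\Gamma.$$

Its $j$th coordinate is $Q\langle v,p_{\mathbf 1_j}\rangle\bmod Q$.

For each coordinate $j$ and each $k\in\mathbf Z_Q$ we decide whether $s_j=k$. To make an example, draw $v\sim D_{\Gamma'^*,r}$ and a uniform $l\in\mathbf Z_Q$, and set

$$a=a(v)+l\,\mathbf 1_j,\qquad\varphi=\langle v,t\rangle+lk/Q.$$

Let $y$ be a random sign with mean $\cos2\pi\varphi$. For every $u$ we have

$$\langle a,u\rangle/Q\equiv\langle v,p_u\rangle+lu_j/Q\pmod1.\tag{2}$$

Every point of $\Gamma\setminus\{0\}$ and of $(\Gamma+\Delta)\setminus\{\Delta\}$ has norm at least $2KD>\sqrt n/r$. So (F2) gives first $G_r(\Gamma)\le2$, and then

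$$G_r(\Gamma\setminus\{0\})\le2^{-n},\qquad G_r\bigl((\Gamma+\Delta)\setminus\{\Delta\}\bigr)\le2^{-n}.\tag{3}$$

We shall also use a consequence of Fourier inversion. For any function $\nu$ on $\mathbf Z_Q^d$,

$$\sum_b|\nu(b)|\le\sum_u\Bigl|\sum_b\nu(b)e^{-2\pi i\langle b,u\rangle/Q}\Bigr|.\tag{4}$$

*The point $a$ is almost uniform.* By (2), (F1) and $G_r(\Gamma')\ge1$, we have $|\mathbf E\,e^{2\pi i\langle a,u\rangle/Q}|\le G_r(\Gamma'+p_u)$. For $u\ne0$ these cosets are disjoint subsets of $\Gamma\setminus\{0\}$. By (3) and (4), $a$ is within statistical distance $2^{-n}$ of uniform.

*A right guess leaves a frequency.* Let $k=s_j$. By (2),

$$2\cos(2\pi\varphi)\cos(2\pi\langle a,s\rangle/Q)=\cos2\pi\langle v,\Delta\rangle+\cos2\pi\bigl(\langle v,t+p\rangle+2lk/Q\bigr).$$

By (F1), the first term has mean at least $e^{-\pi r^2D^2}=e^{-\pi n/(2K^2)}\ge4\beta$. The second term has nonnegative mean, by (F1) and because $\mathbf E\,e^{4\pi ilk/Q}\in\{0,1\}$. Hence $\mathbf E[y\cos(2\pi\langle a,s\rangle/Q)]\ge2\beta$.

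Now make $a$ exactly uniform, keeping the law of $y$ given $a$. This moves the distribution by at most $2^{-n}$ and the correlation by at most $2^{1-n}\le\beta$. So the examples are within $2^{-n}$ of the first case of Lemma 3.

*A wrong guess leaves nothing.* Let $k\ne s_j$. By (2) and (F1),

$$\mathbf E\,e^{2\pi i(\varphi-\langle a,u\rangle/Q)}=\mathbf 1[u_j=k]\;\frac{G_r(\Gamma'+t-p_u)}{G_r(\Gamma')}.$$

Only vectors $u\ne s$ contribute. Their cosets $\Gamma'+t-p_u$ are disjoint subsets of $(\Gamma+\Delta)\setminus\{\Delta\}$. Apply (4) to $\nu(b)=\mathbf E\bigl[e^{2\pi i\varphi}\mathbf 1[a=b]\bigr]$, use (3), and take real parts. This gives

$$\sum_b\bigl|\mathbf E\bigl[y\,\mathbf 1[a=b]\bigr]\bigr|\le2^{-n}.$$

So the examples are within $2^{-n}$ of the second case of Lemma 3.

By (1), the test uses at most $2^{n/2}$ examples when $c_1$ is small. It therefore accepts a right guess with probability at least $0.5$, and a wrong guess with probability at most $0.2$. Repeat it $O(m+\log(dQ))$ times for each of the $dQ$ pairs $(j,k)$. The time bound follows from (1). $\square$

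*Proof of Theorem 4.* Let $\Gamma_0$ be the input lattice. Since $K\le2\sqrt d$, the target is within $\lambda_1(\Gamma_0)/(6K)$ of it. Some power of two $D_0$ lies between $\lambda_1(\Gamma_0)/(6K)$ and $\lambda_1(\Gamma_0)/(3K)$. By (F4) there are $O(n)$ candidates. We try them all and keep the nearest lattice point found. So assume that $D_0$ is known, and put $D_i=K^iD_0$.

*The tower.* For $i=0,\dots,n-1$, choose a uniformly random surjective homomorphism $\sigma_i:\Gamma_i\to\mathbf Z_Q^d$. Let $\Gamma_{i+1}$ be its kernel. All these lattices have bases of polynomial bit length. We claim that with probability at least $1-n2^{-n}$,

$$\lambda_1(\Gamma_i)\ge3K\,2^iD_i\qquad(0\le i\le n).\tag{5}$$

Suppose that (5) holds for $i$, and call its right side $\mu$. By a volume argument, $\Gamma_i$ has at most $(4K+1)^n$ nonzero vectors of norm less than $2K\mu$. None of them lies in $Q\Gamma_i$, since $Q\ge2K$. So each belongs to $\Gamma_{i+1}$ with probability at most $Q^{-d}\le(10K)^{-n}$. With probability at least $1-2^{-n}$ none does, and this is (5) for $i+1$.

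*The decoders.* For $i=n,n-1,\dots,0$ we build a deterministic classical procedure $\mathcal D_i$. It will return the nearest point of $\Gamma_i$ for targets within distance $D_i$. For $\mathcal D_n$ we use (F4). Its answer lies within $(2^{n/2}+1)D_n<\lambda_1(\Gamma_n)$ of the nearest point, and so equals it.

Suppose that $\mathcal D_{i+1}$ has been built. Use it as the oracle in (F3), which is allowed by (5). This yields samples from $D_{\Gamma_{i+1}^*,r}$ with $r=\sqrt{n/2}/(KD_i)$. These are the samples required by Lemma 4 for $\Gamma_i$, $\sigma_i$ and $D_i$. Draw them once and store them, together with the random bits used by that lemma. On input $t$, the procedure $\mathcal D_i$

- uses the stored data to compute $s=\sigma_i(p)$, where $p$ is the point of $\Gamma_i$ nearest to $t$;
- returns $p_s+\mathcal D_{i+1}(t-p_s)$.

The answer is correct if $s$ is, because $t-p_s$ lies within $D_i\le D_{i+1}$ of the point $p-p_s\in\Gamma_{i+1}$.

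*Correctness on all queries.* The decoders are called in superposition, so they must be correct on all relevant targets at once. These are the input target, the possible queries of (F3), and the targets that these produce further down the tower. They have polynomial bit length, so there are at most $2^{m-n}$ of them for some $m=\mathrm{poly}(n)$. Use Lemma 4 with this $m$. If the stored samples are exact, a union bound shows that level $i$ computes $s$ correctly on all relevant targets within distance $D_i$, except with probability $2^{-n}$.

In all, $2^{O(\eta n(\log d)/d)}$ samples are stored. This is at most $2^{c_0n/2}$ when $c_1$ is small. The sampling error in (F3) then adds at most $2^{-c_0n/2}$ to the failure probability.

*Running time.* Each $\mathcal D_i$ calls $\mathcal D_{i+1}$ once and generates no new samples. The costs therefore add along the tower, and every decoder runs in time $2^{O(\eta n(\log d)/d)}$. Converting a decoder to a reversible circuit costs a fixed polynomial. Each stored sample takes $\mathrm{poly}(n)$ calls to such a circuit. Finally we apply $\mathcal D_0$ to the input target. $\square$

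**Corollary 3.** *Under Assumption L, for all sufficiently large $d$, the best exponent for each of the following is $\Theta(d/\log d)$.*

- *Half-spaces, and functions of any fixed number of half-spaces, under the uniform or the Gaussian distribution.*
- *Networks, under the uniform distribution or under arbitrary distributions on the cube.*

*In particular, none of them can be agnostically learned in time $f(d)\,\mathrm{poly}(1/\epsilon)$.*

*Proof.* The upper bounds are Corollary 2. For the uniform distribution, Theorem 4 and Assumption L give $\max(1,\eta)\ge\min(c_1,c/C)\,d/\log d$. A learner for a larger class also competes with half-spaces, and this is all that Lemma 3 uses.

The Gaussian is a mixture in which the uniform distribution on the cube has weight $(2\pi e)^{-d/2}$. The other component can be sampled by rejection, and we give it random labels. Excess errors then shrink by a factor depending only on $d$. So a Gaussian learner yields a uniform learner with the same exponent. $\square$

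The learners of Theorem 3 and Corollary 1 yield uniform learners with $N$ and $1/\gamma$ of order $1/\epsilon$. In that range their running times are therefore also optimal, up to the constant in the exponent.

## 7 Searching within the class

For completeness we check that the usual kinds of learner cannot save the factor $\log d$. Both arguments are of a known type; see [16] for the first and [7] for the second.

**Theorem 5.** *Fix $d\ge3$.*

1. *Suppose that a learner works for every distribution on $X_N$ with $\epsilon=1/N$, outputs a half-space, and runs in time $O(N^\eta)$. Under the randomized exponential time hypothesis, $\eta=\Omega(d)$.*
2. *A learner for half-spaces under the uniform distribution that makes $q$ statistical queries of tolerance $\tau$ has $q/\tau^2=\Omega(\epsilon^{-d})$ as $\epsilon\to0$.*

*Proof.* (1) Under the hypothesis, 3-colouring a graph on $n$ vertices takes time $2^{\Omega(n)}$ [17]. Split the vertices into $k=d-1$ equal groups, adding isolated vertices if necessary. Number the colourings of each group $0,\dots,M-1$, where $M=3^{\lceil n/k\rceil}$. Form the following families of pairs $(z,b)\in\mathbf Z^k\times\mathbf Z$:

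- the single pair $(0,0)$;
- for each $i$, the pairs $(\mathbf 1_i,b)$ with $0\le b<M$;
- for each $i<j$, the pairs $(\mathbf 1_i+M\mathbf 1_j,\,b+Mb')$ such that $b,b'$ properly colour the union of groups $i$ and $j$.

For each pair, label $(z,5Mb)$ negative and $(z,5Mb+2)$ positive. With $N=5M^3$ these examples lie in $X_N$, and for large $n$ there are fewer than $N$ of them. On the uniform distribution over these examples, the learner must return an optimal half-space.

Say that a half-space *captures* a pair if it gets both examples right. It then has the form $\{(z,t):t\ge5M\psi(z)+1\}$ with $\psi$ affine and $|\psi(z)-b|\le1/(5M)$. A half-space of this form gets at least one example of every pair right. It captures at most one pair in each family.

A proper colouring $u$ captures a pair in every family, through $\psi(z)=\langle u,z\rangle$. Conversely, suppose that a pair is captured in every family, with values $b_i$ and $b_{ij}$. The identity $\psi(\mathbf 1_i+M\mathbf 1_j)=\psi(\mathbf 1_i)+M\psi(\mathbf 1_j)-M\psi(0)$ gives

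$$|b_{ij}-b_i-Mb_j|\le(2M+2)/(5M)<1.$$

So the $b_i$ form a proper colouring. Thus 3-colouring can be decided in time $2^{O((\eta+1)n/k)}$.

(2) Let $Q=\lfloor1/(64d\epsilon)\rfloor$. For $s\in\{1,\dots,Q\}^d$, let $y$ have conditional mean $\cos2\pi\langle s,x\rangle$. By Lemma 2 with $\beta=1/2$, some half-space has correlation at least $4\epsilon$. So the output must have correlation at least $2\epsilon$.

Answer every query as if $y$ were a uniform sign independent of $x$. These cosines are orthogonal. By Bessel's inequality, each answer is invalid for at most $\tau^{-2}$ values of $s$, and the output is adequate for at most $\epsilon^{-2}$ values. Hence $q\tau^{-2}+\epsilon^{-2}\ge\frac23Q^d$. $\square$

## References

1. D. Aggarwal, H. Bennett, Z. Brakerski, A. Golovnev, R. Kumar, Z. Li, S. Peters, N. Stephens-Davidowitz, and V. Vaikuntanathan. Lattice problems beyond polynomial time. In *STOC*, 2023.
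2. L. Babai. On Lovász' lattice reduction and the nearest lattice point problem. *Combinatorica*, 6:1–13, 1986.
3. F. Bach. Breaking the curse of dimensionality with convex neural networks. *Journal of Machine Learning Research*, 18, 2017.
4. W. Banaszczyk. New bounds in some transference theorems in the geometry of numbers. *Mathematische Annalen*, 296:625–635, 1993.
5. A. Becker, N. Gama, and A. Joux. A sieve algorithm based on overlattices. *LMS Journal of Computation and Mathematics*, 17, 2014.
6. S. Ben-David, P. M. Long, and Y. Mansour. Agnostic boosting. In *COLT*, 2001.
7. A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In *STOC*, 1994.
8. A. Blum, A. Kalai, and H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. *Journal of the ACM*, 50(4), 2003.
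9. Z. Brakerski, A. Langlois, C. Peikert, O. Regev, and D. Stehlé. Classical hardness of learning with errors. In *STOC*, 2013.
10. A. Daniely. Complexity theoretic limitations on learning halfspaces. In *STOC*, 2016.
11. I. Diakonikolas, D. M. Kane, and L. Ren. Near-optimal cryptographic hardness of agnostically learning halfspaces and ReLU regression under Gaussian marginals. In *ICML*, 2023.
12. H. Esfandiari and M. Hajiaghayi. Subexponential-time agnostic learning of halfspace compositions. arXiv:2612.42369.
13. V. Feldman. Distribution-specific agnostic boosting. In *Innovations in Computer Science*, 2010.
14. N. Gama, M. Izabachène, P. Q. Nguyen, and X. Xie. Structural lattice reduction: generalized worst-case to average-case reductions and homomorphic cryptosystems. In *EUROCRYPT*, 2016.
15. D. Gavinsky. Optimally-smooth adaptive boosting and application to agnostic learning. *Journal of Machine Learning Research*, 4, 2003.
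16. P. Giannopoulos, C. Knauer, M. Wahlström, and D. Werner. Hardness of discrepancy computation and $\epsilon$-net verification in high dimension. *Journal of Complexity*, 28(2), 2012.
17. R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4), 2001.
18. A. T. Kalai and V. Kanade. Potential-based agnostic boosting. In *NIPS*, 2009.
19. A. T. Kalai, A. R. Klivans, Y. Mansour, and R. A. Servedio. Agnostically learning halfspaces. *SIAM Journal on Computing*, 37(6), 2008.
20. A. T. Kalai, Y. Mansour, and E. Verbin. On agnostic boosting and parity learning. In *STOC*, 2008.
21. S. Khot. Hardness of approximating the shortest vector problem in lattices. *Journal of the ACM*, 52(5), 2005.
22. V. Lyubashevsky and D. Micciancio. On bounded distance decoding, unique shortest vectors, and the minimum distance problem. In *CRYPTO*, 2009.
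23. M. Matheny and J. M. Phillips. Approximate maximum halfspace discrepancy. In *ISAAC*, 2021.
24. O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *Journal of the ACM*, 56(6), 2009.
25. S. Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. In *COLT*, 2023.
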